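\documentclass[3p,10pt,fleqn]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\sR}{\mathbb R}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\begin{frontmatter}

\title{\Large\bf A short characterization of generalized entropies\\ without the analyticity condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the Ili\'c--Stankovi\'c characterization of the Nath and R\'enyi entropies by strong additivity with a quasi-linear escort mean. As in the original proof, the conditional distributions may have different dimensions. Analyticity is not used. For a real order $\alpha\neq1$, the only further assumption is that a fair coin has positive entropy. For $\alpha=1$ we also use nonnegativity and continuity. The same computation characterizes the Havrda-Charv\'at-Tsallis entropy, once a degenerate case is excluded. If strong additivity is required only for conditional distributions of equal dimension, it is necessary and sufficient to add that the entropy vanishes at point masses.
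\end{abstract}

\end{frontmatter}

\section{Introduction}

The entropies of Shannon \cite{Shannon}, R\'enyi \cite{Renyi}, Nath \cite{Nath} and Havrda-Charv\'at-Tsallis \cite{HC}, \cite{Tsallis} are all strongly additive: the entropy of a joint distribution is recovered from the entropy of a marginal and a mean of the entropies of the conditional distributions. The weights of this mean form the escort distribution of some order $\alpha$. In the Nath and R\'enyi case the mean is quasi-linear, generated by a function $f$. In the Havrda-Charv\'at-Tsallis case it is linear, and the addition is deformed instead.

The uniqueness theorems in \cite{Khinchin}, \cite{Abe}, \cite{JA}, \cite{IS2} combine strong additivity with continuity, maximality and expandability. Following Nambiar et al.\ \cite{Nambiar}, Ili\'c and Stankovi\'c \cite[Theorems 3.2 and 4.1]{IS} replaced the last two axioms by an analyticity condition on the entropy of the uniform distribution. The proofs known to us for the quasi-linear axiom \cite{JA}, \cite{IS2}, \cite{IS} have four stages. They find the entropy of uniform distributions, pass to rational and then to all distributions, determine $f$ from a classification of additive quasi-linear means, and substitute the resulting family into the axiom to remove a spurious parameter.

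In this letter we compute the entropy of a three-stage experiment in two ways. For $\alpha\ne1$, the resulting identity shows that the unknown entropy orders distributions exactly as the R\'enyi entropy does. Both are additive, so they are proportional. The function $f$ is never determined, no spurious parameter appears, and the entropy need not be continuous. For $\alpha=1$, the same identity reduces the axiom to Shannon's, which we solve in a few lines. Analyticity, maximality and symmetry are not used, and the proofs rely on no outside result.

The closest earlier idea is Leinster's proof of \cite[Theorem 3.1]{Leinster}, which obtains the Havrda-Charv\'at-Tsallis entropy without regularity assumptions by exchanging the two factors of a direct product; see also \cite{Daroczy}, \cite{JK}. That proof concerns a symmetric entropy and a linear rule with the unnormalized weights $p_k^\alpha$. Under the present axiom, exchanging the factors of one product gives no information, so we exchange them inside two branches at once. This exploits the fact, stressed by Jizba and Korbel \cite{JKo}, that the escort of a joint distribution need not have the escort of the marginal as its marginal. In \cite{IS} the same effect is used at the last stage, after the form of the entropy has been found.

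We read the hypotheses of \cite{IS} as they are used there. Continuity is a standing assumption \cite[Section 2]{IS}. Positivity is weakened to nonnegativity and positivity at $(1/2,1/2)$, since all the entropies in question vanish at point masses. Strong additivity is printed in \cite{IS} for conditional distributions of a common dimension, but is applied to distributions of different dimensions \cite[(14), (29)]{IS}, and we state it in the latter form.

Sections \ref{sec:S}, \ref{sec:N} and \ref{sec:T} treat the Shannon, Nath and Havrda-Charv\'at-Tsallis entropies in turn; the last requires the exclusion of a degenerate solution overlooked in \cite{IS}. Section \ref{sec:E}, which is not needed for these proofs, deals with the axioms in their printed form.

\section{Shannon entropy}
\label{sec:S}

Let $\Delta_n$ be the set of probability vectors of dimension $n\ge1$, let $\Delta=\bigcup_n\Delta_n$, and let $U_n=(1/n,\dots,1/n)$. For $P=(p_1,\dots,p_n)\in\Delta_n$ and $Q_1,\dots,Q_n\in\Delta$, the joint distribution with marginal $P$ and conditional distributions $Q_k$ is the concatenation
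\[
P\circ(Q_1,\dots,Q_n)=(p_1Q_1,\dots,p_nQ_n).
\]
If $p_k=0$, then $Q_k$ is arbitrary and has weight zero in every mean below. The direct product is $P\star Q=P\circ(Q,\dots,Q)$. We call $\cH$ \emph{additive} if $\cH(P\star Q)=\cH(P)+\cH(Q)$; this includes the usual convention $\cH(U_1)=0$.

Logarithms are to the base $2$, and $0\log0=0^\alpha=0$. For $\alpha\in\sR$ put $Z(P)=\sum_kp_k^\alpha$. The Shannon and R\'enyi entropies are
\[
\cR_1(P)=-\sum_kp_k\log p_k,\qquad
\cR_\alpha(P)=\frac{\log Z(P)}{1-\alpha}\quad(\alpha\ne1).
\]
They are nonnegative and additive, and $\cR_\alpha(U_n)=\log n$. Our only lemma is the classical comparison of powers, used for uniform distributions in \cite{Shannon}, \cite{Khinchin}.

\begin{lemma}\rm\label{lem}
Let $C\subseteq\Delta$ contain $U_1,U_2$ and be closed under $\star$. Suppose that $\cH$ is additive on $C$, and that $\cR_\alpha(P)\le\cR_\alpha(Q)$ implies $\cH(P)\le\cH(Q)$ for $P,Q\in C$. Then $\cH=\cH(U_2)\,\cR_\alpha$ on $C$.
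\end{lemma}

\noindent\textbf{Proof.} For $P\in C$ and $k\ge1$, let $j=\lfloor k\cR_\alpha(P)\rfloor$. The value of $\cR_\alpha$ at the $k$-fold product of $P$ lies between its values at $U_{2^j}$ and $U_{2^{j+1}}$. Hence $j\,\cH(U_2)\le k\,\cH(P)\le(j+1)\,\cH(U_2)$. Divide by $k$ and let $k\to\infty$. \done

The next result is a variant of Faddeev's theorem \cite{Faddeev}. The observation that nonnegativity determines the entropy at rational points goes back to Dar\'oczy and K\'atai \cite{DK}.

\begin{theorem}\rm\label{thm:S}
Suppose that $\cH:\Delta\to\sR$ has the following properties.
\begin{description}
\item[S1:] $\cH$ is nonnegative and continuous on each $\Delta_n$.
\item[S2:] $\cH(P\circ(Q_1,\dots,Q_n))=\cH(P)+\sum_kp_k\cH(Q_k)$ whenever the entries of $P$ are positive and rational.
\end{description}
Then $\cH=\cH(U_2)\,\cR_1$.
\end{theorem}

\noindent\textbf{Proof.} Put $L(m)=\cH(U_m)$. If $m=m_1+\dots+m_n$ with positive integers $m_k$, then S2 with $Q_k=U_{m_k}$ gives
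\begin{equation}\label{eq:L}
L(m)=\cH\Big(\frac{m_1}m,\dots,\frac{m_n}m\Big)+\sum_k\frac{m_k}m\,L(m_k).
\end{equation}
In particular, $L(ab)=L(a)+L(b)$. For $a<b$, write $b=qa+r$ with $q\ge1$ and $1\le r\le a$. By (\ref{eq:L}) for the two parts $qa$ and $r$, and by nonnegativity,
\[
L(b)\ \ge\ \frac{qa}b\,L(qa)\ \ge\ \Big(1-\frac ab\Big)L(a).
\]
Applied to $a^k<b^k$, this reads $L(b)\ge(1-(a/b)^k)L(a)$. Letting $k\to\infty$ gives $L(b)\ge L(a)$. Lemma \ref{lem} for the set of uniform distributions now yields $L(m)=L(2)\log m$. By (\ref{eq:L}), $\cH=L(2)\,\cR_1$ at all positive rational distributions, and by continuity everywhere. \done

\section{Nath entropy}
\label{sec:N}

The Nath entropies of order $\alpha$ are the functions $h\,\cR_\alpha$ with $h>0$. In the parameters of \cite{IS}, $\tau=-h$ for $\alpha=1$ and $\lambda=(1-\alpha)/h$ for $\alpha\ne1$.

The escort distribution $P^{(\alpha)}$ has the entries $p_k^{(\alpha)}=p_k^\alpha/Z(P)$. For a continuous invertible function $f$ on an interval and nonnegative weights $w_k$, not all zero, we write
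\[
M_w(x_1,\dots,x_n)=f^{-1}\left(\frac{\sum_kw_kf(x_k)}{\sum_kw_k}\right),
\]
and we omit the subscript when the weights are equal. Replacing $f$ by $-f$ changes no mean, so we take $f$ to be strictly increasing. For $s,t>0$,
\begin{equation}\label{eq:sign}
M_{(s,t)}(x,y)-M(x,y)\quad\text{has the sign of}\quad(s-t)(x-y),
\end{equation}
because the values of $f$ at the two means differ by $(s-t)(f(x)-f(y))/(2s+2t)$.

\begin{theorem}\rm\label{thm:N}
Let $\alpha\in\sR$ and $\cH:\Delta\to\sR$, and let $f$ be continuous and invertible on an interval containing the values of $\cH$. Assume the following.
\begin{description}
\item[N1:] $h=\cH(U_2)$ is positive.
\item[N2:] For all $P\in\Delta_n$ and $Q_1,\dots,Q_n\in\Delta$,
\[
\cH(P\circ(Q_1,\dots,Q_n))=\cH(P)+M_{P^{(\alpha)}}\big(\cH(Q_1),\dots,\cH(Q_n)\big).
\]
\item[N3:] If $\alpha=1$, then $\cH$ is nonnegative and continuous on each $\Delta_n$.
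\end{description}
Then $\cH$ is the Nath entropy $h\,\cR_\alpha$. In particular, the normalization $h=1$ gives the R\'enyi entropy.
\end{theorem}

\noindent\textbf{Proof.} Taking all $Q_k$ equal in N2 shows that $\cH$ is additive. Given distributions $A_1,\dots,A_n$ and $B_1,\dots,B_n$, let $a=(\cH(A_k))_k$ and $b=(\cH(B_k))_k$, and consider
\[
W=U_n\circ(A_1\star B_1,\dots,A_n\star B_n).
\]
By N2 and additivity, $\cH(W)=\cH(U_n)+M(a+b)$. We can also obtain $W$ from $V=U_n\circ(A_1,\dots,A_n)$ by splitting every entry of the $k$-th block according to $B_k$. The total escort weight of that block in $V$ is proportional to $Z(A_k)$, and $\cH(V)=\cH(U_n)+M(a)$. Applying N2 to this splitting and comparing, we get
\begin{equation}\label{eq:key}
M(a+b)=M(a)+M_{(Z(A_1),\dots,Z(A_n))}(b).
\end{equation}

\emph{The case $\alpha\ne1$.} Let $P,Q\in\Delta$, $x=\cH(P)$ and $y=\cH(Q)$. Use (\ref{eq:key}) with $(A_1,A_2)=(P,Q)$ and $(B_1,B_2)=(U_2,U_1)$, and then with the two pairs exchanged. The left side is $M(x+h,y)$ both times, so
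\[
M_{(Z(P),Z(Q))}(h,0)-M(h,0)=M_{(2^{1-\alpha},1)}(x,y)-M(x,y).
\]
By (\ref{eq:sign}) and $h>0$, the difference $Z(P)-Z(Q)$ has the sign of $(1-\alpha)(x-y)$. Equivalently, $\cR_\alpha(P)-\cR_\alpha(Q)$ has the sign of $\cH(P)-\cH(Q)$. Lemma \ref{lem} gives $\cH=h\,\cR_\alpha$.

\emph{The case $\alpha=1$.} Now $Z=1$, so (\ref{eq:key}) says that $M(a+b)=M(a)+M(b)$ for all vectors $a,b$ of values of $\cH$. These values are closed under addition. The $n$ cyclic shifts of $a$ all have the mean $M(a)$, and their sum is the constant vector with entries $\sum_ka_k$. Hence $nM(a)=\sum_ka_k$. Repeating entries, we get $M_P(a)=\sum_kp_ka_k$ for every positive rational $P$. Thus S2 holds, and Theorem \ref{thm:S} gives $\cH=h\,\cR_1$. \done

The statement in \cite{IS} also admits $\alpha=\infty$. With the limiting escort distribution, which is uniform on the largest entries of $P$, no continuous function satisfies N1 and N2. Indeed, $\cH(t/2,t/2,1-t)-\cH(t,1-t)$ would equal $h$ for $t>1/2$ and $0$ for $t<1/2$.

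\section{Tsallis entropy}
\label{sec:T}

For $\lambda\in\sR$, let $x\oplus_\lambda y=x+y+\lambda xy$. The Havrda-Charv\'at-Tsallis entropies are
\begin{equation}\label{eq:T}
\cT=\begin{cases}
h\,\cR_1,\quad h>0,&\text{for }\lambda=0,\ \alpha=1,\\[2pt]
(Z-1)/\lambda,&\text{for }\lambda(1-\alpha)>0.
\end{cases}
\end{equation}
A \emph{point mass} is a distribution with an entry equal to $1$.

\begin{theorem}\rm\label{thm:T}
Let $\alpha,\lambda\in\sR$ and $\cT:\Delta\to\sR$. Assume the following.
\begin{description}
\item[T1:] $\cT(U_1)=0$ and $\cT(U_2)>0$.
\item[T2:] For all $P\in\Delta_n$ and $Q_1,\dots,Q_n\in\Delta$,
\[
\cT(P\circ(Q_1,\dots,Q_n))=\cT(P)\oplus_\lambda\sum_kp_k^{(\alpha)}\cT(Q_k).
\]
\item[T3:] If $\lambda\ne0$, then $\cT(P)\ne-1/\lambda$ for some $P$ that is not a point mass. If $\lambda=0$ and $\alpha=1$, then $\cT$ is nonnegative and continuous on each $\Delta_n$.
\end{description}
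Then $\cT$ has the form (\ref{eq:T}).
\end{theorem}

\noindent\textbf{Proof.} If $\lambda=0$, Theorem \ref{thm:N} with $f(x)=x$ gives $\cT=h\,\cR_\alpha$. Equation (\ref{eq:key}), with both pairs equal to $(U_2,U_1)$, reads $h=h/2+h\,2^{1-\alpha}/(2^{1-\alpha}+1)$. Hence $\alpha=1$.

If $\lambda\ne0$, put $G=1+\lambda\cT$. Then $G(U_1)=1$, $g=G(U_2)\ne1$, and T2 becomes
\[
G(P\circ(Q_1,\dots,Q_n))=G(P)\sum_kp_k^{(\alpha)}G(Q_k).
\]
Take $P$ as in T3, so that $G(P)\ne0$. Choose $k$ such that $w=p_k^{(\alpha)}$ and $u=1-w$ are positive. Let $Q\in\Delta$, $x=G(Q)$ and $z=Z(Q)$. Splitting the entry $p_k$ according to $Q\star U_2$ is the same as splitting it according to $Q$ and then splitting each new entry according to $U_2$. After the first of these two steps, the new entries have total escort weight $wz/(wz+u)$. Therefore
\[
G(P)\,(wxg+u)=G(P)\,(wx+u)\,\frac{wzg+u}{wz+u},
\]
which simplifies to $wu(g-1)(x-z)=0$. Thus $G=Z$, that is, $\cT=(Z-1)/\lambda$. Finally, $\cT(U_2)>0$ gives $\lambda(1-\alpha)>0$. \done

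The first condition in T3 cannot be dropped. For $\lambda<0$, the function equal to $-1/\lambda$ on every $\Delta_n$ with $n\ge2$, and to $0$ at $U_1$, satisfies T1, T2 and all hypotheses of \cite[Theorem 4.1]{IS}. It is missed there because $(\sR,\oplus_\lambda)$ is treated as a group, although $-1/\lambda$ has no inverse. Among continuous functions, this is the only one that the condition excludes.

\section{Conditional distributions of equal dimension}
\label{sec:E}

Call N2 or T2 \emph{restricted} if it is required only for $P\in\Delta_n$ and $Q_1,\dots,Q_n\in\Delta_m$, where $n,m\ge2$. The statements in \cite{IS} display the restricted axioms, together with the condition that the entropy of $U_n$ equals $v(1/n)$ for an analytic function $v$.

If $v$ is required to be entire, as printed, then \cite[Theorem 3.2]{IS} holds vacuously: additivity gives $v(2^{-k})=k\,\cH(U_2)$, which is unbounded. If the intended function $v(z)=-\log z$ is allowed, the restricted axiom is too weak. The function equal to $\log n$ on all of $\Delta_n$ satisfies it for every $\alpha$ and $f$. Similarly, the function equal to $1-1/n$ on all of $\Delta_n$ satisfies the restricted T2 with $\lambda=-1$ and $v(z)=1-z$. Both examples are positive and continuous for $n\ge2$. Neither is an entropy of the asserted form, since those vanish at point masses. This is the only obstruction.

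\begin{proposition}\rm
A function on $\Delta$ that satisfies the restricted N2 (or the restricted T2) and vanishes at all point masses satisfies N2 (respectively T2).
\end{proposition}

\noindent\textbf{Proof.} Denote the function by $\cH$ in both cases. It suffices to show that inserting a zero entry never changes $\cH$, for then the $Q_k$ can be padded to a common dimension.

Let $Q\in\Delta_m$, $m\ge2$, and write $0_j$ for a string of $j$ zeros. The restricted axiom with $P=(1,0_j)$ gives $\cH(Q,0_{jm})=\cH(Q)$ for $j\ge1$. The vector $(Q,0_{m^2})$ arises in this way both from $Q$, with $j=m$, and from $(Q,0)$, with $j=m-1$. Hence $\cH(Q,0)=\cH(Q)$, and the mirror argument gives $\cH(0,Q)=\cH(Q)$. For $m=1$ both equalities hold by assumption.

Now let $A,B\in\Delta$ and $0<p<1$. Pad $A$ on the left and $B$ on the right to a common dimension $m\ge2$. The restricted axiom then shows that $\cH(pA,(1-p)B)$ depends only on $p$, $\cH(A)$ and $\cH(B)$. Replacing $A$ by $(A,0)$ shows that a zero can also be inserted between two blocks of positive mass. \done

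Consequently, under the remaining hypotheses of Theorem \ref{thm:N} or Theorem \ref{thm:T}, a solution of the restricted axiom is a Nath entropy, respectively a Havrda-Charv\'at-Tsallis entropy, if and only if it vanishes at point masses.

\end{document}
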